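\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\tr}{tr}

\title{Halving the Exponent for Sparse and Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
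\maketitle

\begin{abstract}
We study the worst-case running time of sparse linear regression and robust linear regression. Given $A\in\R^{n\times d}$ and $b\in\R^n$, sparse regression asks for the $k$ columns of $A$ that fit $b$ best, and exhaustive search takes time about $d^k$. For arbitrary $A$, no algorithm was known to save a constant fraction of this exponent, even when allowed $d^{o(1)}$ columns in place of $k$.

We give a deterministic algorithm that, for every $\delta>0$, runs in time $d^{(1/2+\delta)k}$ times a fixed polynomial. Its error is within a factor $1+\eps$ of the best $k$-sparse error, and it uses $(\log(d/\eps))^{O(\delta^{-1}\log k)}$ columns, which is polylogarithmic for fixed $k$ and $\delta$. It needs no assumption on the conditioning of $A$. The same guarantee holds for robust regression with $k$ outliers. Our method also gives a structure theorem: the linear dependencies of size $k$ among $d$ real vectors lie in about $d^{k/2}$ subspaces of polylogarithmic dimension, and this exponent is optimal. Finally, we give evidence that the extra columns are needed. A similar speedup at sparsity exactly $k$, even without noise, would give a faster satisfiability algorithm for CNF formulas of unbounded width.
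\end{abstract}

\section{Introduction}
Many estimation tasks come down to choosing a few items out of many. In sparse linear regression, we are given $A\in\R^{n\times d}$ and $b\in\R^n$, and we choose $k$ columns of $A$ whose span comes closest to $b$. In robust linear regression, we choose $k$ rows to discard so that the remaining equations can be fitted as well as possible. The first problem selects features and the second selects outliers. Trying every choice takes time about $d^k$ and $n^k$, respectively.

The Lasso and greedy methods are much faster, but their guarantees depend on the conditioning of $A$. When the columns are strongly correlated, the best fit can be a small difference of very long vectors. Gupte and Vaikuntanathan~\cite{GV21} asked whether time $d^{(1-c)k}$ is possible for all matrices, for some constant $c>0$.

Price, Silwal, and Zhou~\cite{PSZ22} proposed to reach the exponent $k/2$ on noiseless instances by meeting in the middle. They write $b=Ax_1+Ax_2$ with $x_1,x_2$ of sparsity $k/2$, list the possible halves using nets, and match them by nearest neighbor search. However, their bound on the size of the nets applies to halves of norm $O(\|b\|_2)$, which is itself a conditioning assumption. For example, with columns $(1,\eta)$ and $(-1,0)$ and target $(0,1)$, both halves of the only solution have norm at least $1/\eta$. For general matrices, the exponent has remained $k-O(1)$.

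\subsection{Our Results}
We consider the following two problems.

\begin{problem}[Sparse Regression]\label{prob:sparse}
Given $A\in\Q^{n\times d}$, $b\in\Q^n$, and $2\le k\le d$, minimize $\|Ax-b\|_2$ over all $x\in\R^d$ with $\|x\|_0\le k$.
\end{problem}

\begin{problem}[Robust Regression]\label{prob:robust}
Given $A\in\Q^{n\times d}$, $b\in\Q^n$, and $2\le k\le n$, minimize $\|(Ax-b)_{[n]\setminus T}\|_2$ over all $x\in\R^d$ and all sets $T$ of at most $k$ ignored rows.
\end{problem}

In both cases $\OPT$ denotes the minimum. Logarithms are in base $2$, and $\poly$ denotes a fixed polynomial in the bit length of the input, $\log(1/\eps)$, and $1/\delta$. Our main result halves the exponent for every matrix, with or without noise, at the price of a larger support.

\begin{theorem}\label{thm:main}
For all $\delta,\eps\in(0,1/2]$, there is a deterministic algorithm for Problem~\ref{prob:sparse} that runs in time $d^{(1/2+\delta)k}\cdot\poly$ and polynomial space, and returns a vector $x$ with
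\[
\|Ax-b\|_2\le(1+\eps)\,\OPT
\qquad\text{and}\qquad
\|x\|_0\le\big(\log(d/\eps)\big)^{O(\delta^{-1}\log k)}.
\]
\end{theorem}

The error is multiplicative, so $Ax=b$ holds exactly whenever there is a $k$-sparse solution. The sparsity bound depends neither on the condition number nor on the bit length of $A$. For constant $\delta$ and $\eps$, it is polylogarithmic in $d$ when $k$ is fixed, and it is $d^{o(1)}$ whenever $k\le d^{o(1/\log\log d)}$. Because of the factor $\poly$, the speedup begins once $k$ exceeds a constant. We obtain the same guarantee for robust regression.

\begin{theorem}\label{thm:robust}
For all $\delta,\eps\in(0,1/2]$, there is a deterministic algorithm for Problem~\ref{prob:robust} that runs in time $n^{(1/2+\delta)k}\cdot\poly$, ignores at most $(\log(n/\eps))^{O(\delta^{-1}\log k)}$ rows, and has error at most $(1+\eps)\,\OPT$ on the remaining rows.
\end{theorem}

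Our algorithm does not meet in the middle. It keeps a list of candidates for each of the $k$ unknown columns, and it changes the inner product so that every list is spread over many directions. If the unknown columns and $b$ are now nearly orthogonal, then the instance is effectively well conditioned and greedy selection makes progress. Otherwise, two of these vectors are correlated. We show that the correlated pairs between two spread lists form small clusters. Roughly, guessing one of $m$ clusters shrinks \emph{both} lists by a factor $m$. Each guess is thus shared by two columns, which gives the exponent $k/2$.

The same argument describes all sparse solutions of a linear system at once.

\begin{theorem}\label{thm:cover}
Let $A\in\R^{n\times d}$, $b\in\R^n$, $2\le k\le d$, and $\delta\in(0,1/2]$. There are $O(d^{(1/2+\delta)k}\log d)$ subspaces, each spanned by at most $s=(\log 2d)^{O(\delta^{-1}\log k)}$ columns, such that for every $k$-sparse solution of $Ax=b$, one of the subspaces contains all the columns in its support. For rational inputs, they can be listed in time $d^{(1/2+\delta)k}\cdot\poly$. The constant $1/2$ cannot be lowered.
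\end{theorem}

Hence noiseless instances can be solved with sparsity exactly $k$ in about the same time, unless many columns lie in one subspace of very low dimension (Corollary~\ref{cor:exact}). Our last result suggests that this exception is real.

\begin{theorem}\label{thm:hard}
Let $\delta\in(0,1/2]$ be a constant. Suppose that for all $k\le\log^3 d$, one can decide in time $d^{(1-\delta)k}\cdot\poly$ whether $Ax=b$ has a $k$-sparse solution. Then satisfiability of CNF formulas with $N$ variables and at most $N^{1.1}$ clauses, of any width, can be decided in time $2^{(1-\delta)N+o(N)}$.
\end{theorem}

We know of no such satisfiability algorithm. The recent algorithms refuting the exponential time hypothesis are for fixed clause width; see the discussion in~\cite{CMZ26}. Theorems~\ref{thm:main}--\ref{thm:cover} are unconditional. We leave open whether sparsity $O(k)$ is possible in Theorem~\ref{thm:main}, and whether an algorithm that seeks just one solution can go below the exponent $k/2$.

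\subsection{Prior Works}
\paragraph{Robust regression.}
Most algorithms for robust regression assume that the uncorrupted rows come from a well-behaved distribution, e.g.,~\cite{KKM18}. For worst-case inputs, \cite{PSZ22} proved bicriteria NP-hardness and gave the reduction to sparse regression that we use. They also derived a lower bound of about $n^{k/2}$ for the exact problem from the minimum-weight $k$-clique conjecture. That conjecture has since been refuted by Alman and Vassilevska Williams~\cite{AV26}.

\paragraph{Sparse regression.}
The problem is NP-hard~\cite{Nat95} and remains hard when the sparsity is relaxed~\cite{FKT15,PSZ22}. Greedy and thresholding algorithms run in polynomial time, but their sparsity grows with a condition number~\cite{Nat95,AS21}. Lin, Mirrokni, and Woodruff~\cite{LMW26} showed that this is necessary in polynomial time, under a form of the small-set expansion hypothesis.

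Without conditioning assumptions, the known algorithms save an additive constant in the exponent. Time about $d^{k-1}$ is possible for approximate queries after preprocessing~\cite{HIM18}, for approximation with a constant number of rows~\cite{CO20}, and for noiseless instances (Gupte and Lu; see~\cite{GV21}). Kelner, Koehler, Meka, and Rohatgi~\cite{KKMR23} saved a polynomial factor for Gaussian designs with arbitrary covariance. If $s$ columns are allowed, then searching over batches of $s/k$ columns takes time about $(dk/s)^k$. To our knowledge, this was the only way to reach the exponent $k/2$, and it needs $s\approx\sqrt d$. For sparsity exactly $k$, lower bounds of about $d^{k/2}$ and $d^k$ were derived from the $k$-SUM conjecture~\cite{HIM18} and, on noisy instances, from the minimum-weight $k$-clique conjecture~\cite{GV21}.

\paragraph{Related techniques.}
Our change of inner product is a regularized form of the radial isotropic position of Barthe~\cite{Bar98} and Forster~\cite{For02}, which Hardt and Moitra~\cite{HM13} applied to robust subspace recovery. We compute it by adjusting leverage scores one at a time, in the manner of~\cite{CLM15}, and we select columns by locally maximal volume~\cite{GE96}. The closest earlier idea is due to Dvir, Saraf, and Wigderson~\cite{DSW17}. To prove lower bounds for real $3$-query locally correctable codes, they used the fact that a short dependency in isotropic position contains a correlated pair, and they clustered these pairs. Our clustering lemma adapts the random walk argument of Arora, Barak, and Steurer~\cite{ABS15}. The Chinese remainder encoding in Section~\ref{sec:hard} builds on the dimension reduction of Williams~\cite{Wil18}.

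\section{Fine-Grained Hardness}\label{sec:hard}
In this section, we prove Theorem~\ref{thm:hard}. The later sections do not depend on it. The idea is to force the coefficient of each chosen column to be an affine function of earlier coefficients, so that the column performs one multiplication of long integers. By the Chinese remainder theorem, one multiplication serves many clauses. The final result of the computation is short enough to guess.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let the formula have $m\le N^{1.1}$ clauses, with $N$ large. The notation $\widetilde O$ hides powers of $\log N$.

\emph{Preprocessing.} We first apply the width reduction of Schuler~\cite{Sch05} with $w=\lceil3\log N\rceil$. While some clause is longer than $w$, we branch: either shorten it to its first $w$ literals, or set those literals to false. At most $\binom{m+N}{j}$ leaves use the second option $j$ times, and they have $N-jw$ variables. Moreover,
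\[
\sum_j\binom{m+N}{j}2^{(1-\delta)(N-jw)}\le2^{(1-\delta)N}(1+N^{-3/2})^{m+N}=O(2^{(1-\delta)N}).
\]
So it suffices to decide a formula of width $w$ on $N'\le N$ variables in time $2^{(1-\delta)N'+o(N)}$. Only $O(N/\log N)$ variables occur in more than $\Delta=\lceil N^{0.1}\log^2N\rceil$ clauses, and we try all their values. We may also assume that no clause is empty or repeats a variable.

Greedily color the variables with $W=w\Delta$ colors so that the variables of each clause have distinct colors. Cut each color class into \emph{blocks} of $\ell=\lceil N^{1/3}\rceil$ variables, padding with dummy variables. Number the blocks $1,\dots,k$, where $k\le N'/\ell+W$. Cut the blocks of each color into as few \emph{groups} of at most $N^{0.4}$ blocks as possible. There are $G=O(N^{4/15})$ groups, and $g(i)$ denotes the group of block $i$. A block meets $\widetilde O(N^{13/30})$ clauses and a group meets $\widetilde O(N^{5/6})$ clauses.

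\emph{Arithmetization.} Greedily assign to each clause $C$ a prime $p_C\in(N,2N]$, so that clauses meeting a common group get distinct primes. The product $P$ of the distinct primes used has $\log P=\widetilde O(N^{5/6})$. For each block $i$ and assignment $\alpha\in\{0,1\}^\ell$ to it, choose an integer $y_i(\alpha)$ as follows. For every clause $C$ meeting the block, $y_i(\alpha)\equiv1\pmod{p_C}$ if $\alpha$ falsifies the literal of $C$ in the block, and $y_i(\alpha)\equiv0\pmod{p_C}$ otherwise. We can take $0\le y_i(\alpha)<H$ with $\log H=\widetilde O(N^{13/30})$.

For each group $g$, and for an extra symbol $g=\out$ of color $W+1$, define
\[
F_g(z)=c_{0,g}+\sum_i c_{i,g}z_i,
\]
where $i$ ranges over the blocks of smaller color than $g$. The integers $c_{i,g}\in[0,P)$ are given by their residues. If $C$ meets the blocks $i_1,\dots,i_r$ in increasing order of color, then
\[
c_{0,g(i_1)}\equiv c_{i_1,g(i_2)}\equiv\dots\equiv c_{i_{r-1},g(i_r)}\equiv c_{i_r,\out}\equiv1\pmod{p_C}.
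\]
All other residues are zero.

Suppose that integers $z_i$ satisfy $z_i\equiv F_{g(i)}(z)\,y_i(\alpha_i)\pmod P$ for all $i$. A group meets at most one clause with a given prime, so for $C$ as above we have $z_{i_r}\equiv\prod_{t}y_{i_t}(\alpha_{i_t})\pmod{p_C}$. Hence for each prime $p$ dividing $P$, the value $F_\out(z)$ is congruent to the number of violated clauses with $p_C=p$. This number is at most $G<p$. Therefore
\begin{equation}\label{eq:sat}
(\alpha_1,\dots,\alpha_k)\text{ satisfies the formula}\iff P\text{ divides }F_\out(z).
\end{equation}

\emph{The linear systems.} Let $Z=k^{2G+1}H$ and $Q=7kPZ(k+1)^{2G}$. We make one system for each choice of integers $Y\in[0,Q^{W+1}]$ and $Y_{g,q}\in[0,Z]$, where $g$ is a group and $0\le q\le2G$. The $d=k2^\ell$ unknowns are $x_{i,\alpha}$, and $z_i$ abbreviates $\sum_\alpha y_i(\alpha)x_{i,\alpha}$. For each group $g$, of color $t$, we impose
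\begin{align}
\sum_\alpha x_{i,\alpha}&=F_g(z)+P(Q^t+i)&&\text{for all }i\in g,\label{eq:coef}\\
\sum_{i\in g}i^qz_i&=Y_{g,q}\big(F_g(z)+PQ^t\big)+P\,Y_{g,q+1}&&\text{for all }0\le q<2G.\label{eq:check}
\end{align}
The last equation is $F_\out(z)=PY$.

\emph{Soundness.} Let $x$ be a $k$-sparse solution of \eqref{eq:coef} and \eqref{eq:check}. Within a group, the right sides of \eqref{eq:coef} are distinct, so at most one vanishes. Thus at most $G$ blocks have no nonzero entry, and so at most $G$ blocks have more than one. Call these at most $2G$ blocks \emph{irregular}.

We show by induction on $t$ that $|F_g(z)|\le PQ^t$ for every $g$ of color $t\le W+1$. For $t=1$, the function $F_g$ is a constant less than $P$. Suppose the bound holds for a group $g$ of color $t$. Then the right sides of \eqref{eq:coef} lie in $(0,3PQ^t]$, so each regular block in $g$ has $|z_i|\le3HPQ^t$. By \eqref{eq:check}, the sum of $i^qz_i$ over the irregular blocks in $g$ has absolute value at most $6ZPQ^t$ for each $q<2G$.

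For an irregular $i\in g$, combine these sums using the coefficients of the polynomial $\prod_{i'}(X-i')$, where $i'$ ranges over the other irregular blocks in $g$. The absolute values of these coefficients sum to at most $(k+1)^{2G}$, and the value at $i$ is a nonzero integer. Hence $|z_i|\le6Z(k+1)^{2G}PQ^t$, and this bound holds for the regular blocks too. So every $g'$ of color $t+1$ satisfies
\[
|F_{g'}(z)|\le P+kP\cdot6Z(k+1)^{2G}PQ^t\le PQ^{t+1},
\]
which completes the induction.

All right sides of \eqref{eq:coef} are therefore positive, and each block has exactly one nonzero entry $x_{i,\alpha_i}$. By induction on the color, each $z_i=x_{i,\alpha_i}y_i(\alpha_i)$ is an integer congruent to $F_{g(i)}(z)\,y_i(\alpha_i)$ modulo $P$. If the last equation holds as well, then the formula is satisfiable by \eqref{eq:sat}.

\emph{Completeness.} Given a satisfying assignment, define $x_{i,\alpha_i}$ by \eqref{eq:coef} in increasing order of color, and set the other unknowns to zero. Then \eqref{eq:check} holds with $Y_{g,q}=\sum_{i\in g}i^qy_i(\alpha_i)\le Z$. The value $F_\out(z)$ is a nonnegative multiple of $P$ by \eqref{eq:sat}, and it is at most $PQ^{W+1}$ by the induction above. So $x$ solves one of our systems.

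\emph{Runtime.} The logarithm of the number of systems is
\[
O(G^2\log Z+W\log Q)=\widetilde O\big(G^2(G+\log H)+W\log P\big)=\widetilde O(N^{29/30}).
\]
Each system has size $2^{o(N)}$, with $k\le N\le\log^3d$ and $d^k\le2^{N'+o(N)}$. The total time is $2^{(1-\delta)N'+o(N)}$.
\end{proof}

\begin{remark}
Additive error does not help at sparsity exactly $k$. Use row operations to make $b=e_1$. If no solution is supported on $S$, then the first row of $A_S$ is a combination of the other rows, with coefficients of polynomial bit length. After we multiply the other rows by $2^{\poly}$, every $x$ supported on $S$ has $\|Ax-e_1\|_2^2\ge(t-1)^2+t^2\ge1/2$, where $t=(Ax)_1$. So Theorem~\ref{thm:hard} also applies to algorithms that achieve error $\|b\|_2/2$ on solvable instances. In particular, the running time stated in~\cite{PSZ22} would give a faster satisfiability algorithm if it held for all matrices.
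\end{remark}

\section{Upper Bounds}\label{sec:upper}
In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:robust}. We write $A_v$ for column $v$ of $A$ and $A_V$ for the columns in a set $V$. Distances are Euclidean, and $\loss(V)=\dist(b,\spn A_V)$. For a positive definite matrix $M$, let $\ip{x}{y}_M=x^TM^{-1}y$, with norm $\|\cdot\|_M$.

By decreasing $\delta$, we may assume that $1/\delta$ is an integer. We fix the parameters
\begin{gather*}
\Lambda=\lceil\log(d/\eps)\rceil,\qquad
\theta=\frac1{2k},\qquad
\mu_0=\Big(\frac{\theta^2}{2^{15}\Lambda^4}\Big)^{2/\delta},\\
\ell=\frac2\delta\lceil\log2\Lambda\rceil,\qquad
K=8\mu_0^{-2}\theta^{-2\ell},\qquad
h=8kK.
\end{gather*}
Note that $\Lambda\ge2$, and that $K$ and $h$ are integers of size $\Lambda^{O(\delta^{-1}\log k)}$.

\subsection{Preconditioning}
Our first lemma finds an inner product in which every list is spread out, apart from the vectors in one small subspace. It also shows that we can imitate this inner product by projecting away a few of the given vectors.

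\begin{lemma}\label{lem:pre}
Given $a_1,\dots,a_d\in\Q^n$ and at most $k$ nonempty lists $L_j\subseteq[d]$, we can compute in polynomial time a matrix $M\succeq I$ and a set $B\subseteq[d]$ of size at most $h$ with the following properties. Let $u_v=a_v/\|a_v\|_M$ if $a_v\notin\spn a_B$, and let $u_v=0$ otherwise. Then
\begin{itemize}
\item[(a)] $\sum_{v\in L_j}\ip{u_v}{z}_M^2\le\frac{|L_j|}{K}\|z\|_M^2$ for every list $L_j$ and every $z\in\R^n$;
\item[(b)] $\dist(a_v,\spn a_B)\le2(h+1)\|a_v\|_M$ for every $v\in[d]$.
\end{itemize}
\end{lemma}

\begin{proof}
If the vectors have rank at most $h$, take $M=I$ and let $B$ be a basis. So assume the rank is larger, and ignore the zero vectors. Choose $\Omega$ so that every nonzero distance from some $a_v$ to a span of other given vectors exceeds $2(h+1)/\sqrt\Omega$. The square of such a distance is a ratio of Gram determinants, so we can take $\Omega=2^{\poly}$.

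\emph{The matrix $M$.} Give each $v$ that appears in a list the target $t_v=\max_{j:\,v\in L_j}K/|L_j|$. Then $\sum_vt_v\le kK$. We maintain weights $w_v>0$ on these indices and set
\[
M=I+\sum_vw_va_va_v^T,\qquad\tau_v=w_v\|a_v\|_M^2.
\]
Start with $w_v=t_v/\|a_v\|_2^2$, so that $\tau_v\le t_v$. While some $v$ has $\tau_v<t_v$ and $w_v<\Omega$, multiply $w_v$ by $4$. This stops after polynomially many steps. Since $M$ only grows, a step multiplies $\tau_v$ by at most $4$ and increases no other $\tau_{v'}$. Thus $\tau_v\le4t_v$ throughout, and
\[
\tr(I-M^{-1})=\sum_v\tau_v\le4kK.
\]
It follows that $M$ has at most $8kK=h$ eigenvalues that are $2$ or larger.

\emph{The set $B$.} Let $y_v=a_v/\|a_v\|_M$, and let $G_S$ be the Euclidean Gram matrix of $(y_v)_{v\in S}$. Start with any $h$ linearly independent vectors as $B$. Exchange one element of $B$ as long as this more than doubles $\det G_B$. These determinants are rational and lie between $2^{-\poly}$ and $2^{\poly}$, so this takes polynomial time.

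To prove (b), let $a_v\notin\spn a_B$ and $S=B\cup\{v\}$. Since $|S|=h+1$, there is a unit vector $c\in\R^S$ such that $y=\sum_{i\in S}c_iy_i$ is orthogonal to all eigenvectors of $M$ with eigenvalue at least $2$. Then
\[
c^TG_Sc=\|y\|_2^2\le2\|y\|_M^2\le2\Big(\sum_i|c_i|\Big)^2\le2(h+1).
\]
Using $\det G_S=\det G_B\cdot\dist(y_v,\spn a_B)^2$ and the choice of $B$, we get
\[
\frac1{2(h+1)}\le\tr G_S^{-1}=\sum_{i\in S}\frac{\det G_{S\setminus\{i\}}}{\det G_S}\le\frac{2(h+1)}{\dist(y_v,\spn a_B)^2},
\]
which is (b).

To prove (a), note that $\tau_v\le1$ because $M\succeq w_va_va_v^T$. If $w_v\ge\Omega$, then $\|a_v\|_M\le1/\sqrt\Omega$, so (b) and the choice of $\Omega$ give $u_v=0$. Hence every $v\in L_j$ with $u_v\ne0$ has $\tau_v\ge t_v\ge K/|L_j|$. Therefore
\[
\sum_{v\in L_j}\ip{u_v}{z}_M^2\le\frac{|L_j|}K\sum_vw_v\ip{a_v}{z}_M^2=\frac{|L_j|}K\,z^TM^{-1}(M-I)M^{-1}z\le\frac{|L_j|}K\|z\|_M^2.\qedhere
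\]
\end{proof}

\subsection{Covering the Close Pairs}
We call two vectors \emph{close} if their inner product has absolute value at least $\theta$. A \emph{rectangle} in $X\times Y$ is a nonempty set $X'\times Y'$ with $X'\subseteq X$ and $Y'\subseteq Y$. Its \emph{density} is $|X'||Y'|/(|X||Y|)$. The next lemma is the source of the exponent $1/2$.

\begin{lemma}\label{lem:cover}
Let $(u_x)_{x\in X}$ and $(u_y)_{y\in Y}$ be vectors of norm $0$ or $1$ in a real inner product space, with $|X|,|Y|\le d$. Suppose that $\sum_{x\in X}\ip{u_x}{z}^2\le\frac{|X|}K\|z\|^2$ for all $z$. Given the set of close pairs in $X\times Y$, we can cover it in polynomial time by rectangles whose densities $\mu_1,\mu_2,\dots$ satisfy
\[
\sum_{i\ge1}\mu_i^{1/2+\delta}\le\theta^2/\Lambda.
\]
\end{lemma}

\begin{proof}
We will show that for every nonempty set $E$ of close pairs, we can find a rectangle $R$ whose density $\mu$ satisfies
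\begin{equation}\label{eq:rect}
\mu\le\mu_0\qquad\text{and}\qquad\frac{|E\cap R|}{|E|}\ge\frac{\mu^{(1+\delta)/2}}{2^{14}\Lambda^2}.
\end{equation}
This suffices. Apply it repeatedly to the pairs that are still uncovered. The fractions $|E\cap R|/|E|$ sum to at most the harmonic number $\sum_{j\le d^2}1/j\le2\Lambda$. Hence $\sum_{i\ge1}\mu_i^{1/2+\delta}\le\mu_0^{\delta/2}\cdot2^{15}\Lambda^3=\theta^2/\Lambda$.

\emph{Controlling the degrees.} View $E$ as a bipartite graph. Let $H$ be the set of $x\in X$ of degree at least $|E|/(\mu_0|X|)$, so that $|H|\le\mu_0|X|$. If $H\times Y$ contains at least half of $E$, then it satisfies \eqref{eq:rect}. Otherwise delete the edges at $H$, and keep only the edges with the more common sign of $\ip{u_x}{u_y}$. At least $|E|/4$ edges remain. Now repeatedly delete any $x$ of degree below $|E|/(16|X|)$ and any $y$ of degree below $|E|/(16|Y|)$. At least $|E|/8$ edges remain.

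Let $(x,y)$ be a uniformly random remaining edge, and write $\pi$ for its distribution and for both marginals. On the remaining vertices,
\begin{equation}\label{eq:marg}
\frac1{16|X|}\le\pi(x)\le\frac8{\mu_0|X|}\qquad\text{and}\qquad\pi(y)\ge\frac1{16|Y|}.
\end{equation}
Norms of functions below are $L^2(\pi)$ norms. Define $(Tf)(y)=\E[f(x)\mid y]$. Its adjoint is $(T^*g)(x)=\E[g(y)\mid x]$.

\emph{The random walk stays concentrated.} Let $\phi_i$ be an orthonormal eigenbasis of $T^*T$, with eigenvalues $\lambda_i\in[0,1]$, and put $c_i=\|\E[\phi_i(x)u_x]\|^2$. By Parseval's identity, applied to each coordinate of $u_x$ in an orthonormal basis,
\[
\sum_ic_i=1\qquad\text{and}\qquad\sum_ic_i\lambda_i=\E\big\|\E[u_x\mid y]\big\|^2\ge\big(\E\ip{u_x}{u_y}\big)^2\ge\theta^2.
\]
By Cauchy--Schwarz, \eqref{eq:marg}, and the hypothesis, $c_i\le\max_{\|z\|=1}\E\ip{u_x}{z}^2\le8/(\mu_0K)$. Jensen's inequality now gives
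\[
\tr\big((T^*T)^\ell\big)\ge\frac{\mu_0K}8\sum_ic_i\lambda_i^\ell\ge\frac{\mu_0K}8\,\theta^{2\ell}=\frac1{\mu_0}.
\]
For a starting vertex $x_0$, let $f_0=\mathbf 1_{x_0}/\pi(x_0)$, and let $f_1=Tf_0$, $f_2=T^*f_1$, and so on. These functions are nonnegative with mean $1$, and their norms are nonincreasing. The trace above equals $\sum_{x_0}\pi(x_0)\|f_\ell\|^2$. So we can fix $x_0$ with
\[
\|f_\ell\|^2\ge1/\mu_0\ge2^{12}.
\]
On the other hand, $\|f_0\|^2\le16d$ by \eqref{eq:marg}, so $\log\|f_0\|\le2\Lambda$. If every step multiplied $\log\|f_t\|$ by less than $1-\delta/2$, we would have $\log\|f_\ell\|<2\Lambda e^{-\delta\ell/2}\le1$, a contradiction. Hence some $f=f_t$ and $g=f_{t+1}$, with $t<\ell$, satisfy
\begin{equation}\label{eq:slow}
\|g\|\ge\|f\|^{1-\delta/2}\qquad\text{and}\qquad\|g\|^2\ge1/\mu_0.
\end{equation}

\emph{Passing to level sets.} The rest of the argument is symmetric in $X$ and $Y$, so suppose that $f$ is a function of $x$ and $g$ is a function of $y$. Since $g$ is the conditional expectation of $f$, we have $\E[fg]=\|g\|^2$. Let $\alpha=\|g\|^2/4\ge1$. Both functions have mean $1$, so the events $f<\alpha$ and $g<\alpha$ each contribute at most $\alpha$ to $\E[fg]$. Thus the event $f,g\ge\alpha$ contributes at least $\|g\|^2/2$.

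Both functions are at most $16d$ by \eqref{eq:marg}. So their values from $\alpha$ upward fall into at most $4\Lambda$ intervals $[2^i\alpha,2^{i+1}\alpha)$. By averaging, there are $p,q\ge\alpha$ such that the sets $X'=\{p\le f<2p\}$ and $Y'=\{q\le g<2q\}$ satisfy
\[
4pq\cdot\pi(X'\times Y')\ge\frac{\|g\|^2}{32\Lambda^2}.
\]
Let $R=X'\times Y'$, and let $\mu$ be its density. Markov's inequality gives $\pi(X'),\pi(Y')\le1/\alpha$. By \eqref{eq:marg} and \eqref{eq:slow},
\[
\mu\le256\,\pi(X')\pi(Y')\le\frac{2^{12}}{\|g\|^4}\le\frac1{\|g\|^2}\le\min\Big(\mu_0,\frac1{\|f\|}\Big).
\]
In particular, $\|g\|/\|f\|\ge\|f\|^{-\delta/2}\ge\mu^{\delta/2}$. Finally, $p^2\pi(X')\le\|f\|^2$ and $q^2\pi(Y')\le\|g\|^2$, so
\[
\frac{|E\cap R|}{|E|}\ge\frac{\pi(R)}8\ge\frac{\|g\|}{\|f\|}\cdot\frac{\sqrt{\pi(X')\pi(Y')}}{2^{10}\Lambda^2}\ge\frac{\mu^{(1+\delta)/2}}{2^{14}\Lambda^2}.
\]
This proves \eqref{eq:rect}. We find $R$ by trying all $x_0$, $t$, $p$, and $q$, which needs only rational arithmetic on the graph.
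\end{proof}

\subsection{Sparse Regression}
A \emph{greedy step} adds to a set of columns the column that lowers its loss the most. We use the following standard bound (see, e.g.,~\cite{BCDD08}), and we include the proof.

\begin{lemma}\label{lem:greedy}
Let $S\subseteq[d]$, $\lambda\in\R^d$, and $e\in\R^n$ satisfy $b-A\lambda-e\in\spn A_S$. Put $\Gamma=\sum_v|\lambda_v|\dist(A_v,\spn A_S)$. Then $t\ge1$ greedy steps from $S$ give a set $S'$ with $\loss(S')^2\le\|e\|_2^2+4\Gamma^2/t$.
\end{lemma}

\begin{proof}
Let $r$ be the current residual, and suppose that $D=\|r\|_2^2-\|e\|_2^2$ is positive. Since $r$ is orthogonal to the current columns, $\ip{r}{A\lambda}=\|r\|_2^2-\ip re\ge D/2$. So $\Gamma>0$, and some column has $|\ip{r}{A_v}|\ge\frac D{2\Gamma}\dist(A_v,\spn A_S)>0$. Its distance to the current span is at most $\dist(A_v,\spn A_S)$, so adding it lowers $\|r\|_2^2$ by at least $D^2/(4\Gamma^2)$. Hence each step raises $1/D$ by at least $1/(4\Gamma^2)$, as long as $D$ stays positive.
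\end{proof}

Our algorithm is Algorithm~\ref{alg:main}. A recursive call holds a set $V$ of chosen columns, lists $L_j$ for the indices $j\in J\subseteq[k]$ that are still unresolved, and a counter $\rho$.

\begin{algorithm}[!htb]
\caption{Sparse Regression Upper Bound}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Matrix $A\in\Q^{n\times d}$, vector $b\in\Q^n$, sparsity $k$, parameters $\eps,\delta$
\Procedure{Search}{$V,(L_j)_{j\in J},\rho$}
\State For each $j\in J$ with $|L_j|\le K$, add $L_j$ to $V$ and remove $j$ from $J$\label{line:small}
\State Record $V$; if $J=\emptyset$ or $\rho=\Lambda$, then \textbf{return}
\State $a_0,a_1,\dots,a_d\gets$ orthogonal projections of $b,A_1,\dots,A_d$ onto $(\spn A_V)^\perp$
\State $M,B,u_1,\dots,u_d\gets$ Lemma~\ref{lem:pre} applied to $a_1,\dots,a_d$ and $(L_j)_{j\in J}$
\State $u_0\gets a_0/\|a_0\|_M$ (or $0$ if $a_0=0$), and $L_0\gets\{0\}$
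\For{each $j\in J$}
\State \Call{Search}{$V\cup B,(L_i)_{i\in J\setminus\{j\}},\rho$}\Comment{absorb}
\EndFor
\For{each $i\in J$ and $j\in J\cup\{0\}$ with $j<i$}
\State Cover the pairs of $L_i\times L_j$ that are close under $\ip\cdot\cdot_M$, using Lemma~\ref{lem:cover}
\For{each rectangle $X'\times Y'$ of the cover}
\State Call \textsc{Search} with the same $V,J,\rho$ and with $L_i,L_j$ replaced by $X',Y'$\Comment{split}
\EndFor
\EndFor
\State $V'\gets$ result of $64k(h+1)^2$ greedy steps from $V\cup B$
\State \Call{Search}{$V',(L_j)_{j\in J},\rho+1$}\Comment{descend}
\EndProcedure
\State Call \textsc{Search} with $V=\emptyset$, $J=[k]$, every $L_j=[d]$, and $\rho=0$
\State \textbf{Return} a least squares solution supported on the recorded set of least loss
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove the approximation guarantee. Fix distinct columns $v_1,\dots,v_k$ with $\loss(\{v_1,\dots,v_k\})=\OPT$, and put $v_0=0$. Say that a call is \emph{good} if $v_j\in L_j$ for all $j\in J$ and $A_{v_j}\in\spn A_V$ for all $j\in[k]\setminus J$. The first call is good, and line~\ref{line:small} preserves this property. From a good call that does not return at once, we move to a good child as follows.
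\begin{enumerate}
\item If $u_{v_j}=0$ for some $j\in J$, then $A_{v_j}\in\spn A_{V\cup B}$. We take the child that absorbs $j$.
\item Otherwise, if $u_{v_i}$ and $u_{v_j}$ are close for some $j<i$ in $J\cup\{0\}$, we take a split whose rectangle contains $(v_i,v_j)$. Here Lemma~\ref{lem:cover} applies with $X=L_i$, by Lemma~\ref{lem:pre}(a).
\item Otherwise, we descend.
\end{enumerate}
We claim that in the third case,
\begin{equation}\label{eq:halve}
\loss(V')^2-\OPT^2\le\tfrac12\min\big(\loss(V)^2-\OPT^2,\ \OPT^2\big).
\end{equation}
Let $z=\sum_{j\in J}\lambda_ja_{v_j}$ be the Euclidean projection of $a_0$ onto the span of these vectors, and let $e=a_0-z$. Since the call is good, $\|e\|_2\le\OPT$. Also $\|z\|_2^2+\|e\|_2^2=\loss(V)^2$.

The nonzero vectors among $(u_{v_j})_{j\in J\cup\{0\}}$ are at most $k+1$ unit vectors under $\ip\cdot\cdot_M$, and their inner products are below $1/(2k)$ in absolute value. So their Gram matrix is at least $I/2$. Apply this to the combinations $z$ and $e$, and use $\|\cdot\|_M\le\|\cdot\|_2$. With $\eta=\min(\|z\|_2,\|e\|_2)$, we obtain
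\[
\sum_{j\in J}\lambda_j^2\|a_{v_j}\|_M^2\le2\min\big(\|z\|_M^2,\|e\|_M^2\big)\le2\eta^2.
\]
We have $\dist(A_v,\spn A_{V\cup B})=\dist(a_v,\spn a_B)$. So Lemma~\ref{lem:pre}(b) and Cauchy--Schwarz give
\[
\sum_{j\in J}|\lambda_j|\dist(A_{v_j},\spn A_{V\cup B})\le2(h+1)\sqrt{2k}\,\eta.
\]
Since $b-\sum_j\lambda_jA_{v_j}-e\in\spn A_V$, Lemma~\ref{lem:greedy} yields $\loss(V')^2\le\|e\|_2^2+\eta^2/2$. The right side is at most $\frac12(\|e\|_2^2+\loss(V)^2)$ and at most $\frac32\|e\|_2^2$, which proves \eqref{eq:halve}.

The recursion is finite, as we show below, so our path ends with $J=\emptyset$ or $\rho=\Lambda$. In the first case, $\loss(V)\le\OPT$. In the second case, we have applied \eqref{eq:halve} $\Lambda$ times, and the loss never increased along the path. Hence $\loss(V)^2\le(1+2^{-\Lambda})\,\OPT^2$, and $\loss(V)\le(1+\eps)\,\OPT$.

Next we bound the sparsity. Along any path, each index leaves $J$ at most once and contributes at most $h$ columns. There are at most $\Lambda$ descents. So every recorded set has size at most
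\[
kh+\Lambda\big(h+64k(h+1)^2\big)=\Lambda^{O(\delta^{-1}\log k)}.
\]

We now bound the runtime. Give each call the weight
\[
\Psi=(1-1/\Lambda)^{\rho-\Lambda}\prod_{j\in J}|L_j|^{1/2+\delta}\ \ge\ 1,
\]
evaluated after line~\ref{line:small}. That line can only lower the weight, and it leaves only lists longer than $K$. For a call of weight $\Psi$:
\begin{itemize}
\item the absorbing children have total weight at most $kK^{-1/2}\Psi\le\Psi/(4\Lambda)$;
\item the splits have total weight at most $k^2(\theta^2/\Lambda)\Psi=\Psi/(4\Lambda)$, by Lemma~\ref{lem:cover};
\item the descending child has weight $(1-1/\Lambda)\Psi$.
\end{itemize}
So the total weight shrinks by a factor $1-1/(2\Lambda)$ at each level of the recursion. The first call has weight at most $4d^{(1/2+\delta)k}$. Therefore there are at most $8\Lambda\,d^{(1/2+\delta)k}$ calls, and the depth is $O(\Lambda k\log d)$.

Each call computes the vectors $a_v$ from the original input and $V$, so bit lengths do not grow along the recursion. The vectors $u_v$ are used only to test closeness, which is a rational comparison after squaring. If $K\ge d$, the first call returns at once. Otherwise the number of greedy steps is polynomial. Thus each call takes polynomial time. Storing only the best recorded set gives polynomial space.
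\end{proof}

\subsection{Robust Regression}
We use the reduction of~\cite{PSZ22}, with an orthogonal projection so that it preserves the error exactly.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $\Pi\in\Q^{n\times n}$ be the projection onto the orthogonal complement of the column space of $A$. For every $T\subseteq[n]$, with $w$ ranging over the vectors supported on $T$,
\[
\min_x\|(Ax-b)_{[n]\setminus T}\|_2=\min_{x,w}\|Ax+w-b\|_2=\min_w\|\Pi w-\Pi b\|_2.
\]
Run Algorithm~\ref{alg:main} on $(\Pi,\Pi b)$, which has $n$ columns. Ignore the rows in the support of its output, and solve least squares on the other rows.
\end{proof}

\section{Exact Solutions}
In this section, we show that the sets recorded by Algorithm~\ref{alg:main} capture every sparse solution of $Ax=b$. The case $b=0$ covers all short linear dependencies among the columns.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
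Set $\eps=1/2$. For each $k'\le k$, run \textsc{Search} from $J=[k']$, keeping the parameters defined for $k$. Take the spans of all recorded sets. Their number, their sizes, and the runtime are bounded as in the proof of Theorem~\ref{thm:main}. Rationality was used only for the runtime, so the construction applies to real inputs as well.

Let $Ax=b$, where $x$ has support $\{v_1,\dots,v_{k'}\}$, and follow the path of good calls for these columns. In a good call with $J\neq\emptyset$, we have $a_0=\sum_{j\in J}x_{v_j}a_{v_j}$, and all these coefficients are nonzero. If $u_{v_j}\ne0$ for every $j\in J$, then the nonzero vectors among $(u_{v_j})_{j\in J\cup\{0\}}$ are linearly dependent. Their Gram matrix is singular, so two of them are close. Hence the path never descends. It ends with $J=\emptyset$, where $\spn A_V$ contains every $A_{v_j}$.

For the last claim, fix $k\ge3$ and let $b=0$. Take the columns to be $e_i-e_j$ for the $d=\binom m2$ edges of the complete graph on $m$ vertices. Each of the $\Omega(m^k)$ cycles of length $k$ is the support of a solution. The span of $s$ columns contains only edges among some $2s$ vertices, so it contains at most $(2s)^k$ of these cycles. Thus $\Omega(d^{k/2}/s^k)$ subspaces are needed.
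\end{proof}

\begin{corollary}\label{cor:exact}
Let $A,b$ be rational and let $s$ be as in Theorem~\ref{thm:cover}. Suppose that every subspace of dimension at most $s$ contains at most $d^\delta$ columns of $A$. Then in time $d^{(1/2+2\delta)k}\cdot\poly$ we can find a $k$-sparse solution of $Ax=b$, or report that none exists.
\end{corollary}

\begin{proof}
For each subspace from Theorem~\ref{thm:cover}, try all sets of at most $k$ columns that lie in it.
\end{proof}

\end{document}
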